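# Compatible weights for a fixed critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the surrogate objective in trust region policy optimization can be computed without bias from a least squares critic. Tomczak et al. [3] gave two ways to do this, which differ by moving an importance ratio from the critic's features into the regression weights. In this work we ask whether *all* dependence on the policy can be moved into the weights, so that the critic class stays fixed. For tanh network policies we prove that such a critic, linear or not, must be almost tabular, however small the trust region. With two actions and $N$ generically encoded states, its least size is $(1-1/D_0+o(1))N$, where $D_0$ counts the actor's parameters other than its input weights. We also determine when a generic linear critic of the same size as the actor suffices. With at least four parameters and enough states, the regular policy classes with this property are locally exactly the deformed exponential families, except that a larger family appears when there are three actions.

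## 1 Introduction

Actor-critic methods replace the unknown action values in a policy update by a learned critic, whose approximation error usually biases the update. The classical remedy is to use the scores of the policy as features [1, 2]. These features change whenever the policy does, whereas most implementations fix the critic's architecture in advance.

Tomczak et al. [3] extended the remedy to the surrogate objective of [4, 5, 6] and found two solutions. One multiplies the scores by an importance ratio. The other leaves the scores alone and weights the regression by that ratio. Features and weights can therefore be traded against each other, and weights are the easier thing to change, since they amount to one scalar per sample.

We ask how far this trade can go. Can a fixed critic class be made unbiased by reweighting alone? Sometimes it can, and the biased baseline in the experiment of [3] is an example. We determine how large the critic must be for a tanh network actor (Theorem 4), and which actors admit a generic critic of their own size (Theorem 5).

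## 2 Preliminaries

We work with a discounted MDP with $N=|S|$ states and $n=|A|\ge2$ actions. Policies are positive and smooth in a parameter in $\mathbb R^d$. Data are gathered by $\pi_\theta$, whose discounted occupancy measure $\rho$ is assumed positive. We write $Q=Q^{\pi_\theta}$. The policy being optimized is $\pi=\pi_{\tilde\theta}$, and derivatives are taken in $\tilde\theta$. The surrogate objective has gradient

$$\nabla L_{\pi_\theta}(\pi_{\tilde\theta})=\sum_{s,a}\rho(s)\,\nabla\pi(a|s)\,Q(s,a).\tag{1}$$

By the Bellman equation, every $Q\in\mathbb R^{S\times A}$ arises from some reward function.

A *critic class* is a nonempty closed set $\mathcal F\subset\mathbb R^{S\times A}$. Given *weights* $\mu(s,a)>0$, the critic solves

$$\min_{f\in\mathcal F}\ \sum_{s,a}\rho(s)\mu(s,a)\big(Q(s,a)-f(s,a)\big)^2.\tag{2}$$

This corresponds to giving each sample the weight $\mu/\pi_\theta$. The pair $(\mathcal F,\mu)$ is *compatible at* $\tilde\theta$ if, for every reward, some minimizer of (2) can replace $Q$ in (1) without changing the result. The class $\mathcal F$ is *compatible by reweighting* on a set $U$ if such weights exist at every $\tilde\theta\in U$. The weights may depend arbitrarily on both policies and on the transition model. As in [3], they do not depend on the reward.

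Let $\mathcal B$ be the space of functions of the state alone. They do not affect (1), and we let the critic have them for free. The *size* of $\mathcal F$ is the Hausdorff dimension of its image in $\mathbb R^{S\times A}/\mathcal B$. The tabular class has size $N(n-1)$. A linear class with $m$ features has size at most $m$. So does the closure of a tanh or ReLU network class with $m$ parameters, because such classes are definable in an o-minimal structure [7], where taking closures preserves dimension [8].

## 3 Related work

We first recall the classical result [1, 2] in this terminology.

**Theorem 1.** *At $\tilde\theta=\theta$, the weights $\mu=\pi_\theta$ are compatible with every linear class containing the coordinates of $\nabla\log\pi$.*

Theorems 3 and 4 of [3] cover an arbitrary target policy.

**Theorem 2.** *At every $\tilde\theta$, the weights $\mu=\pi_\theta$ are compatible with the span of the features $(\pi/\pi_\theta)\nabla\log\pi$, and the weights $\mu=\pi$ are compatible with the span of the features $\nabla\log\pi$.*

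A similar choice is familiar in doubly robust estimation, where an inverse propensity can enter a regression as a covariate [9] or as a weight [10]. There a weight has to correct one scalar estimate. Here the same weight must correct all $d$ coordinates of a gradient.

Fixed critics are known to be compatible in special cases, such as log-linear policies [1] and state aggregation [11]. Naudts [12] showed that the derivatives of a deformed exponential family equal an escort distribution times centered statistics. This identity gives the easy direction of our Theorem 5.

For general actors, analyses with a fixed critic carry an error term that does not vanish, and Wang et al. [13] remove it by tracking the moving features of Theorem 1. Vaswani et al. [14] keep the critic class fixed and redesign its loss, with guarantees that still depend on the critic's error. Naskar et al. [15] change the action distribution in a regression on the scores, in order to obtain an update other than the natural gradient. We know of no earlier lower bound or classification for critics with freely chosen weights.

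Our proofs borrow two ideas. Replacing a generic vector by the span of its possible values goes back at least to Lovász [16]. Generic ranks of network Jacobians are studied, for another purpose, in [17]. The straightening of a coframe whose constant combinations are all integrable is known in web geometry; see the proof of Theorem 5.1 in [18].

## 4 Compatible weights for surrogate policy optimization

We start with a criterion that reduces the question to linear critics.

**Theorem 3.** *Let $\mathcal U$ be the span of the $d$ functions $\partial_i\pi/\mu$. The pair $(\mathcal F,\mu)$ is compatible at $\tilde\theta$ if and only if $\mathcal F+\mathcal U=\mathcal F$. In that case every minimizer of (2) gives the exact gradient.*

*Proof.* Use the inner product $\langle f,g\rangle=\sum\rho\mu fg$. A critic $f$ gives the exact gradient precisely when $Q-f\perp\mathcal U$. If $\mathcal F+\mathcal U=\mathcal F$, then a minimizer $f$ is also optimal within $f+\mathcal U$, which gives this orthogonality.

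Conversely, let $e(Q)$ be the minimum in (2), and let $f$ be a minimizer with $Q-f\perp\mathcal U$. For $u\in\mathcal U$,

$$e(Q+u)\le\|Q+u-f\|^2=e(Q)+\|u\|^2.$$

This holds for every $Q$. Applying it $k$ times with $u/k$ gives $e(Q+u)\le e(Q)+\|u\|^2/k$. For $Q\in\mathcal F$ it follows that $e(Q+u)=0$, so $Q+u\in\mathcal F$. ∎

A class that is compatible by reweighting on $U$ therefore contains a translate of the sum of all the spaces $\mathcal U$, for $\tilde\theta\in U$. That sum, together with $\mathcal B$, is a linear class of no greater size that works with the same weights.

A linear class containing $\mathcal B$ and of size $N(n-1)-c$ has the form $\{f:\sum_{s,a}\psi(s,a)f(s,a)=0\}$, where the vectors $\psi(s,a)$ span $\mathbb R^c$ and $\sum_a\psi(s,a)=0$ for each $s$. By Theorem 3, it is compatible with $\mu$ exactly when

$$\sum_{s,a}\frac1{\mu(s,a)}\,\psi(s,a)\otimes\nabla\pi(a|s)=0.\tag{3}$$

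We now ask how large the saving $c$ can be for a neural actor. State $s$ is encoded as $H^0=x_s\in\mathbb R^{h_0}$. There are $K\ge1$ hidden layers

$$H^l=\tanh(W^lH^{l-1}+b^l)\in\mathbb R^{h_l},\qquad h_l\ge n-1.$$

The policy is the softmax of $(z,0)$, where $z=W^{K+1}H^K+b^{K+1}$ has $h_{K+1}=n-1$ entries. Define

$$D_0=h_1+\sum_{l=2}^{K+1}h_l(h_{l-1}+1),\qquad D=(h_1-n+2)+\sum_{l=2}^{K+1}(h_l-n+2)(h_{l-1}+1).$$

Thus $D_0$ counts the parameters outside $W^1$, and $D=D_0$ when $n=2$.

**Theorem 4 (Neural actors need almost tabular critics).**

*(a) Suppose the encodings $x_s$ are linearly independent over $\mathbb Q$, as almost all encodings are. If a critic class of size $m$ is compatible by reweighting on a set $U$ of positive Lebesgue measure, then*

$$m\ge\Big(1-\frac nD\Big)N(n-1).$$

*For $n=2$, the stronger bound $m\ge N-(N-1)/D_0$ holds.*

*(b) Fix the architecture and let $N\to\infty$. For almost all encodings and almost every $\tilde\theta_0$, some linear class of size*

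$$\Big(1-\frac1{D_0}+o(1)\Big)N(n-1)$$

*is compatible by reweighting on a neighborhood of $\tilde\theta_0$.*

*Proof.* Let $M$ be the Jacobian of $z$ in $\tilde\theta$. For a parameter direction $r=(\delta W^l,\delta b^l)_l$, backpropagation gives

$$Mr=\sum_{l=1}^{K+1}\Gamma^l\Delta^l\big(\delta W^lH^{l-1}+\delta b^l\big).\tag{4}$$

Here $\Gamma^{K+1}=\Delta^{K+1}=I$, and for $l\le K$ we have $\Delta^l=\operatorname{diag}(1-(H^l_i)^2)$ and $\Gamma^l=\Gamma^{l+1}\Delta^{l+1}W^{l+1}$. For $t\in\mathbb R^n$,

$$\sum_a t_a\nabla\pi(a|s)=M^\top\xi,\qquad \xi_a=\pi(a|s)\Big(t_a-\sum_{a'}\pi(a'|s)t_{a'}\Big)\quad(a<n),\tag{5}$$

and $\xi=0$ only if $t$ is constant. These formulas express $\nabla\pi(a|s)$ as a polynomial in the parameters, the activations $H=(H^1,\dots,H^K)$ and the probabilities. We will show that these quantities may be treated as free variables, and then vary the activations of one state at a time.

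*Step 1: algebraic independence.* Let $\zeta_l$ list the parameters of layers $1,\dots,l$ and the outputs of these layers at all states. As outputs of layer $K+1$ we take $\pi(a|s)$ for $a<n$. We claim that a nonzero polynomial in $\zeta_l$ takes a nonzero value for almost every $\tilde\theta$.

The claim is trivial for $l=0$. Assume it for $l-1$. For almost all values of the earlier parameters, the vectors $H^{l-1}(s)$ are linearly independent over $\mathbb Q$. This is the hypothesis if $l=1$. Otherwise it holds because there are only countably many rational relations to exclude.

Let $e_{is}$ be the exponential of the pre-activation of unit $i$ of layer $l$ at state $s$, with the exponent doubled if $l\le K$. The outputs are $(e_{is}-1)/(e_{is}+1)$ in a hidden layer and $e_{is}/(1+\sum_je_{js})$ in the last layer. Both substitutions are birational. After clearing denominators, our polynomial becomes

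$$\sum_k P_k(\zeta_{l-1},W^l,b^l)\prod_{i,s}e_{is}^{k_{is}}$$

with some $P_k\neq0$. By induction, this $P_k$ remains a nonzero polynomial in $(W^l,b^l)$ for almost all values of the earlier parameters.

The products are exponentials of linear forms in $(W^l,b^l)$. These forms are distinct, because the coefficient of row $i$ of $W^l$ is a fixed multiple of $\sum_sk_{is}H^{l-1}(s)$. Exponentials of distinct linear forms are linearly independent over the polynomials. The sum is therefore a nonzero analytic function of $(W^l,b^l)$, and the claim follows.

*Step 2: the gradients at one state span a large space.* Call the parameters *generic* if, for each $1\le l\le K$, all maximal minors of $W^{K+1}\cdots W^{l+1}$ are nonzero. This holds almost everywhere, since the widths are at least $n-1$. Fix a state and generic parameters, and regard $M=M(H)$ as a polynomial in free variables $H$.

Let $Y\subset\mathbb R^d$ be a subspace that, for each $H$ in some nonempty open set, contains $M(H)^\top\xi$ for some $\xi\ne0$ depending on $H$. We claim that $\dim Y\ge D$.

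Put $Z=\{r\in Y^\perp:\delta W^1=0\}$, so that $\dim Y\ge D_0-\dim Z$. For any $r^1,\dots,r^{n-1}\in Z$, the polynomial

$$\det\big(M(H)r^1,\dots,M(H)r^{n-1}\big)\tag{6}$$

vanishes on an open set, and hence identically. Order the units by layer and then by index. The *pivot* of a nonzero $r\in Z$ is the first unit whose incoming weights or bias are changed by $r$.

Suppose that $r^1,\dots,r^{n-1}$ have pivots $i_1<\dots<i_{n-1}$ in a single layer $l$. Let $p_{ki}$ be entry $i$ of $\delta W^lH^{l-1}+\delta b^l$ for the direction $r^k$. Then $p_{ki}=0$ for $i<i_k$, and $p_{ki_k}$ is a nonzero polynomial. If $l=K+1$, then (6) equals $\prod_kp_{ki_k}\neq0$. If $l\le K$, then (4) gives

$$M(H)r^k=\sum_i\big(1-(H_i^l)^2\big)p_{ki}\Gamma^l_i+(\text{terms of degree at most one in }H^l),$$

where neither $p_{ki}$ nor the column $\Gamma^l_i$ involves $H^l$. The coefficient of $\prod_k(H^l_{i_k})^2$ in (6) is therefore

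$$\pm\det\big(\Gamma^l_{i_1},\dots,\Gamma^l_{i_{n-1}}\big)\prod_kp_{ki_k}.$$

By genericity the determinant is nonzero at $H=0$, so this coefficient is a nonzero polynomial. Both cases contradict the vanishing of (6).

Each layer thus contains at most $n-2$ pivots. By Gaussian elimination, a pivot accounts for at most one dimension of $Z$ if it lies in layer 1, and at most $h_{l-1}+1$ dimensions if it lies in layer $l\ge2$. Hence $\dim Z\le D_0-D$, which proves the claim.

*Step 3: varying one state.* By the reduction after Theorem 3, we may assume that (3) has a positive solution at every point of $U$, for one fixed $\psi$ with $c\ge1$. Let $G(\zeta)$ be the matrix with the $Nn$ columns $\psi(s,a)\otimes\nabla\pi(a|s)$, regarded as a polynomial in the free variables $\zeta=\zeta_{K+1}$.

By Step 1, applied to a minor, we can choose generic $\tilde\theta\in U$ at which $G$ attains its largest rank over *all* $\zeta$. Let $E$ be its column space at that point. The rank is constant nearby, so the projection onto $\ker G$ is continuous there. By (3) the kernel contains a positive vector, and it continues to contain one under small changes of $\zeta$.

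Replace the activations of a single state $s$ by any nearby $H$, leaving all other variables fixed. Write $g_a(H)$ for the resulting value of the polynomial $\nabla\pi(a|s)$. The columns of the other states have not changed. Hence there are $\kappa_a>0$, depending on $H$, such that

$$\sum_a\kappa_a\,\psi(s,a)\otimes g_a(H)\in E.\tag{7}$$

*Step 4: counting dimensions.* Choose states $s_1,\dots,s_J$ such that the spaces $\Psi_j=\operatorname{span}\{\psi(s_i,a):i\le j,\ a\in A\}$ increase strictly from $\Psi_0=0$ to $\Psi_J=\mathbb R^c$. A state adds at most $n-1$ dimensions, so $J\ge c/(n-1)$. Put $E_j=E\cap(\Psi_j\otimes\mathbb R^d)$.

Take a linear functional $\ell$ that vanishes on $\Psi_{j-1}$ but not on $\Psi_j$. The map $\ell\otimes I$ annihilates $E_{j-1}$. By (7), the image of $E_j$ contains $\sum_at_ag_a(H)$, where $t_a=\kappa_a\ell(\psi(s_j,a))$.

The numbers $\ell(\psi(s_j,a))$ sum to zero and are not all zero. So $t$ has entries of both signs and is not constant. By (5) and Step 2, the image of $E_j$ has dimension at least $D$. Thus $\dim E_j\ge\dim E_{j-1}+D$, and

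$$\frac{cD}{n-1}\le\dim E\le Nn.$$

If $n=2$, the two columns of each state coincide, and (3) is a dependence among the remaining $N$ columns. Then $cD_0\le\dim E\le N-1$. This proves (a).

*Step 5: the construction.* Let $k$ be the largest integer with

$$D_0\binom{k+1+h_0}{h_0}<N(n-1).$$

Let $\chi(x)\in\mathbb R^c$ list the monomials in $x$ of degree at most $k$. Since $k\to\infty$,

$$c=\binom{k+h_0}{h_0}=(1-o(1))\frac{N(n-1)}{D_0}.$$

Also $c\le N$, so the vectors $\chi(x_s)$ span $\mathbb R^c$ for almost all encodings.

Let $B$ be the matrix with the $N(n-1)$ columns $\chi(x_s)\otimes\nabla\pi(a|s)$, $a<n$. We have

$$\frac{\partial\pi(a|s)}{\partial W^1_{ij}}=(x_s)_j\,\frac{\partial\pi(a|s)}{\partial b_i^1}.$$

Every row of $B$ is therefore a monomial of degree at most $k+1$ times a derivative in one of the $D_0$ parameters outside $W^1$. By the choice of $k$, the kernel of $B$ is nonzero.

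Let $B_{-s}$ be $B$ with the columns of state $s$ removed. By analyticity, $B$ and all the $B_{-s}$ attain their largest ranks at almost every pair of encodings and parameters. Fix such a pair, with parameters $\tilde\theta_0$. Some kernel vector is nonzero on state $s$ exactly when $B_{-s}$ has smaller nullity than $B$. This holds for some $s$. The largest ranks are invariant under permutations of the states, so it holds for every $s$.

Hence some kernel vector $t$ is nonzero on every state. The rank of $B$ is locally constant, so $t$ extends continuously to a kernel vector for $\tilde\theta$ near $\tilde\theta_0$.

Set $t(s,n)=0$, so that no $t(s,\cdot)$ is constant. Add a constant in each state so that, at $\tilde\theta_0$, all entries are nonzero and both signs occur. Since $\sum_a\nabla\pi(a|s)=0$, we still have

$$\sum_{s,a}t(s,a)\,\chi(x_s)\otimes\nabla\pi(a|s)=0.$$

Choose fixed numbers $u(s,a)$ with these signs and with $\sum_au(s,a)=0$. Then $\psi(s,a)=u(s,a)\chi(x_s)$ and $\mu=u/t$ satisfy (3), and $\mu>0$ near $\tilde\theta_0$. This proves (b). ∎

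For two actions the bounds match. Asymptotically, the best weights save one feature for every $D_0$ states, and the input weights of the actor do not affect this rate.

The arithmetic hypothesis can be removed at the cost of one layer. If $K\ge2$ and the encodings are merely distinct, part (a) holds with $D$ and $D_0$ computed for the network whose input is $H^1$. Indeed, when the numbers $w^\top x_s$ are distinct, the functions $b\mapsto\tanh(w^\top x_s+b)$ have distinct poles and are linearly independent. The vectors $H^1(s)$ are therefore independent over $\mathbb Q$ for almost every first layer. By Fubini's theorem, one such first layer cuts out a slice of $U$ of positive measure, and (a) applies to that slice.

We turn to the opposite extreme, where the fixed critic has only $d$ features, as the moving critics of Theorem 2 do. For $\phi:S\times A\to\mathbb R^d$, let $\mathcal F_\phi=\{w^\top\phi:w\in\mathbb R^d\}+\mathcal B$. Call a policy class *regular* if its Jacobian has rank $d$ and no gradient $\nabla\pi(a|s)$ vanishes.

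**Theorem 5 (Actors that admit a critic of their own size).** *Let $d\ge4$ and $N>d\binom d2$. For all $\phi$ outside a null set, the following are equivalent near each point of every regular policy class.*

*(i) The class $\mathcal F_\phi$ is compatible by reweighting, with weights smooth in $\tilde\theta$.*

*(ii) There are local coordinates $\vartheta$ on the parameter space in which the policy has the following form, where $z(s,a)=\phi(s,a)^\top\vartheta$. If $n\ne3$, then*

$$\pi(a|s)=\sigma_{s,a}\big(z(s,a)-\lambda_s(\vartheta)\big)\tag{8}$$

*for smooth functions $\lambda_s$ and $\sigma_{s,a}$ with $\sigma'_{s,a}>0$. If $n=3$, then $\pi(\cdot|s)$ is a smooth function of $z(s,\cdot)$ whose Jacobian is symmetric with negative off-diagonal entries.*

The null set does not depend on the policy class, so the actor may be designed with knowledge of $\phi$.

*Proof.* Discarding a null set, we assume that $(w,f)\mapsto w^\top\phi+f$ is injective on $\mathbb R^d\times\mathcal B$, and that any four feature vectors are linearly independent.

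If (8) holds, take $\mu=\sigma'_{s,a}$. In the coordinates $\vartheta$ we get $\partial_i\pi/\mu=\phi_i-\partial_i\lambda_s\in\mathcal F_\phi$, and Theorem 3 gives (i).

If $n=3$, the Jacobian in (ii) has zero row sums. Write its off-diagonal entries as $-k_{12},-k_{13},-k_{23}$. The star-triangle transformation sets $\mu_1=(k_{12}k_{13}+k_{12}k_{23}+k_{13}k_{23})/k_{23}$, and similarly $\mu_2$ and $\mu_3$. It expresses the Jacobian as

$$\operatorname{diag}(\mu)-\frac{\mu\mu^\top}{\sum_a\mu_a}.\tag{9}$$

Again $\partial_i\pi/\mu\in\mathcal F_\phi$, which gives (i).

Now assume (i). We will repeatedly use the fact that, for a nonzero $k$-vector $\omega$, the space $\{v:v\wedge\omega=0\}$ has dimension at most $k$.

*Step 1: an integrability condition.* Theorem 3 gives a smooth $\mathbb R^d$-valued one-form $\eta$, shared by all states, and smooth one-forms $\beta_s$, such that

$$\mathrm d\pi(a|s)=\mu(s,a)\big(\phi(s,a)^\top\eta-\beta_s\big).\tag{10}$$

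Summing over $a$ shows that $\beta_s=\bar\phi_s^\top\eta$, where $\bar\phi_s$ is the $\mu$-weighted mean of $\phi(s,\cdot)$. By regularity, the components of $\eta$ are then a basis of each cotangent space. The form in parentheses is a multiple of an exact form, so its wedge product with its own exterior derivative vanishes.

Fix a point, and identify $y\in\mathbb R^d$ with the covector $y^\top\eta$. Define the linear map $T:\mathbb R^d\to\Lambda^2\mathbb R^d$ by $Ty=y^\top\mathrm d\eta$. In a given state, write $\phi_a=\phi(s,a)$, $v_a=\phi_a-\bar\phi_s$ and $\Omega=\mathrm d\beta_s$. We obtain

$$v_a\wedge(T\phi_a-\Omega)=0\qquad\text{for all }a.\tag{11}$$

For an arbitrary linear map $T$, let $Z_T$ be the set of tuples $(\phi_a)_{a\in A}$ that satisfy (11) for some $\Omega$ and some mean $\bar\phi$ with positive weights. Put $q(y)=y\wedge Ty$.

*Step 2: if $q\not\equiv0$, then $Z_T$ has empty interior.* If $n=2$, both $v_a$ are nonzero scalar multiples of $\phi_1-\phi_2$. So (11) implies $q(\phi_1-\phi_2)=0$, and we are done.

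Let $n\ge3$. Wedge the equations for $a$ and $a'$ with $v_{a'}$ and $v_a$ respectively, and eliminate $\Omega$. This gives

$$v_a\wedge q(\phi_a-\phi_{a'})=0\qquad\text{for all }a,a'.\tag{12}$$

Suppose that $Z_T$ contains a nonempty open set. Since $d\ge4$, that set contains a tuple with $(\phi_3-\phi_1)\wedge q(\phi_2-\phi_1)\ne0$. Let $X$ be the span of the differences of this tuple, and put

$$C=\{v\in X:\ v\wedge q(y)=0\text{ for all }y\in X\}.$$

Then $\phi_3-\phi_1\notin C$. Since $\dim X\le n-1$, there are $y_1,\dots,y_{n-1}\in X$ for which the equations $v\wedge q(y_j)=0$ already define $C$ inside $X$. To find them, choose each $y_j$ to lower the dimension until $C$ is reached. This is a maximal rank condition, so it holds outside a proper algebraic subset of $X^{n-1}$.

Keeping $X$ and $C$ fixed, perturb the points $\phi_a$ slightly within their affine hull. We can arrange that, for every $a$, the differences $(\phi_a-\phi_{a'})_{a'\ne a}$ define $C$ in this way, while still $\phi_3-\phi_1\notin C$. The perturbed tuple lies in $Z_T$, and its vectors $v_a$ lie in $X$. By (12) they all lie in $C$. Then $\phi_3-\phi_1=v_3-v_1\in C$, a contradiction.

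*Step 3: the null set.* Consider the pairs $(T,\phi)$ with $q\not\equiv0$ and $\phi(s,\cdot)\in Z_T$ for every $s$. They form a semialgebraic set. By Step 2, its fiber over each $T$ has dimension at most $N(nd-1)$. Its total dimension is therefore at most

$$d\binom d2+N(nd-1)<Nnd.$$

Its projection to the space of features is null, and we discard it. For the remaining features, (11) forces $y\wedge Ty=0$ for all $y$, at every point.

*Step 4: the coordinates.* Taking $y=e_i$ gives $Te_i=\alpha_i\wedge e_i$ for some $\alpha_i$. Taking $y=e_i+e_j$ gives $(\alpha_i-\alpha_j)\wedge e_i\wedge e_j=0$. So the $k$-th coordinate of $\alpha_i$ is the same for all $i\ne k$. These common values define a smooth one-form $\alpha$ with $\mathrm d\eta^i=\alpha\wedge\eta^i$ for every $i$.

Differentiating gives $\mathrm d\alpha\wedge\eta^i=0$ for every $i$, so $\mathrm d\alpha=0$. Locally $\alpha=\mathrm du$, and $e^{-u}\eta$ is closed. Thus $e^{-u}\eta=\mathrm d\vartheta$ for some coordinates $\vartheta$. After rescaling $\mu$ and $\beta_s$, equation (10) becomes

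$$\mathrm d\pi(a|s)=\mu(s,a)\big(\mathrm dz(s,a)-\beta_s\big),\qquad\beta_s=\bar\phi_s^\top\mathrm d\vartheta.$$

*Step 5: the link functions.* Fix a state. If $n\ge4$, integrability now reads $(\mathrm dz_a-\beta)\wedge\mathrm d\beta=0$ for all $a$. The first factors span at least three dimensions, so $\mathrm d\beta=0$ and locally $\beta=\mathrm d\lambda$. Hence $\mathrm d\pi_a=\mu_a\,\mathrm d(z_a-\lambda)$. By regularity this differential does not vanish. So $\pi_a$ is locally a function of $z_a-\lambda$ with derivative $\mu_a>0$, which is (8).

If $n=2$, then $\mathrm d\pi_1=-\mathrm d\pi_2=\frac{\mu_1\mu_2}{\mu_1+\mu_2}\mathrm d(z_1-z_2)$, and (8) holds with $\lambda=(z_1+z_2)/2$.

If $n=3$, then $\mathrm d\pi$ is the matrix (9) times $\mathrm dz$, and $\vartheta\mapsto z$ is a submersion. So $\pi$ is locally a function of $z$ with Jacobian (9). ∎

The policies (8) are the deformed exponential families of [12], with a deformation that may vary with the state and action. Theorem 5 assumes neither linear logits nor a link function. Both are forced by the existence of compatible weights.

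## 5 Examples

The statements in this section are exact, and we report no simulations.

**The NChain experiment of [3].** That experiment uses the policy function $\sigma(\tilde\theta_1s+\tilde\theta_2a)$, with $\sigma$ the logistic function, and finds a persistent bias for the critic $w_2s+w_1a+w_0$. The gradient of this policy function is $\sigma(1-\sigma)\,(s,a)^\top$. By Theorem 3, the same critic is unbiased at every $\tilde\theta$ under the weights $\mu=\sigma(1-\sigma)$. It is enough to give each sample its importance ratio times $1-\sigma$.

**A standard network.** Take two hidden layers of 64 tanh units, as in [6], followed by a softmax. Theorem 4 and the remark after it give the following lower bounds on the critic's size, as a fraction of the tabular size. They hold for every $N$ and every trust region with nonempty interior.

| Actions | Almost all encodings | All distinct encodings |
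|---|---|---|
| 2 | $1-1/4289>99.97\%$ | $1-1/129>99.2\%$ |
| 4 | $1-4/4157>99.90\%$ | $1-4/127>96.8\%$ |

**Theorem 5 fails with three parameters.** Let $d=n=3$ and $N\ge4$, with parameters $\tilde\theta=(t_1,t_2,t_3)$ near $(0,0,1)$. Put $\eta=(\mathrm dt_1,\,t_3\,\mathrm dt_2,\,\mathrm dt_3)$. Let $X_s$ be the matrix whose rows are the vectors $\phi(s,a)$ minus their average.

Consider the open set of features for which, in each state, the first two columns $u,v$ of $X_s$ are close to an orthonormal basis of $\mathbf 1^\perp$. Write the third column as $c_1u+c_2v$, and let $u^*,v^*$ be the dual basis in $\mathbf 1^\perp$. Define

$$\pi(\cdot|s)=\tfrac13\mathbf 1+u^*\big(t_1+c_1(t_3-1)\big)+v^*\big(t_2+c_2\log t_3\big).$$

Then $\mathrm d\pi(\cdot|s)=(u^*u^{*\top}+v^*v^{*\top}/t_3)X_s\eta$. The first factor is symmetric, has zero row sums and is close to $I-\mathbf 1\mathbf 1^\top/3$. It therefore has the form (9), and (i) holds.

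For almost all such features the class is regular, and four of the lines $\ker X_s$ are in general position. If (ii) held, the matrix expressing $\mathrm d\vartheta$ in terms of $\eta$ would preserve these lines, so it would be a nonzero scalar $f$. The first and third components of $\mathrm d(f\eta)=0$ make $f$ constant. This is impossible, because $t_3\,\mathrm dt_2$ is not closed.

## 6 Conclusions

We have determined how far the exchange of features for weights in [3] extends in two regimes. Under the hypotheses of Theorem 5, a fixed critic of the actor's size works only for deformed exponential policies and their three-action extension. For tanh networks, no choice of weights and no nonlinear critic avoids an almost tabular size, although $d$ moving features always suffice.

The saving in Theorem 4 is asymptotically exact for two actions. For more actions we have placed the fraction saved between $1/D_0-o(1)$ and $n/D$, and its exact value remains open. All our results concern exact unbiasedness for every reward. They do not bound how much reweighting can reduce a bias that it cannot remove.
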